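# Optimal Accuracy and Adversary Count for Robust Nash Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Nash alignment asks for a policy with the largest KL-regularized win rate against the worst competitor and the worst preference kernel in a Bernoulli-KL ball. At radius $\rho$ and temperature $\tau$, the existing guarantee has an error floor of $\rho/(4\tau)$. We first show that the algorithm behind this guarantee converges to the non-robust Nash policy. We then give a deterministic algorithm for the hard-constrained objective. After generating $K$ adversaries, each in polynomial time, it has error at most
$$(1+o(1))\,\tau\log\min\{\sqrt\rho,1/\tau\}+\frac{2}{\tau(K+1)},$$
for any number of responses. Here $o(1)$ vanishes as the minimum grows, and the first term becomes $O(\tau)$ for bounded $\rho$. We prove that both terms are necessary. The leading constant $1$ cannot be lowered in polynomial time unless $\mathrm P=\mathrm{NP}$. For $\rho\ge1$, the second term is optimal up to an absolute constant among all policies built from regularized responses to $K$ adversaries, however these are trained. Accuracy $\varepsilon$ thus takes $\Theta(1/(\tau\varepsilon))$ adversaries, whereas the nominal game needs one.

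## 1 Introduction

Nash learning from human feedback (NLHF) aligns a language model by solving a zero-sum game whose payoffs are pairwise preference probabilities [2]. It accommodates cyclic preferences, and its regularized equilibrium can be computed at a linear rate [3]. The probabilities are estimates, however, and the equilibrium may depend on margins that do not survive deployment.

Ahmed et al. [1] therefore let the opponent choose the preference kernel as well, within a divergence ball. The resulting inner problem is nonconvex. They replace it by a four-player Lagrangian proxy and prove an error bound of $O(T^{-1/2})+\rho\gamma_{\min}$ after $T$ iterations, where $\gamma_{\min}\ge1/(4\tau)$. This floor grows as regularization weakens. At $\tau=0.005$ and $\rho=0.05$, one of their experimental settings, it is at least $2.5$ on a win-rate scale of $1$.

This leaves two questions. *How close to the robust optimum can an efficient algorithm get? How many adversaries must the policy be trained against?* We make three contributions.

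**Collapse of the proxy game.** The duality gap of the proxy bounds the distance to the nominal NLHF policy. Solving the proxy therefore provides no added robustness at any radius (Theorem 1).

**A polynomial-time algorithm for the original objective.** We find a nearly worst-case kernel by dropping antisymmetry, solving a knapsack problem, and restoring antisymmetry by rounding (Theorem 2). This gives the bound in the abstract (Theorem 3). Its floor vanishes as $\tau\to0$, uniformly in the radius and the number of responses. At $\tau=0.005$ it is at most $0.03$.

**Matching lower bounds.** The floor $\tau\log\min\{\sqrt\rho,1/\tau\}$ is the threshold of polynomial-time solvability, including its leading constant (Theorem 4). The rate $1/(\tau K)$ is optimal for policies generated from $K$ adversaries, even with unlimited computation (Theorem 5).

**Related work.** The closest works are [1] and the robust lotteries of Khalaf et al. [4]. The latter have no regularization and are computed by linear programming. Appendix A discusses these works and the sources of our techniques.

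## 2 Preliminaries

**Notation.** As in [1], we fix a prompt with responses $Y=\{1,\dots,m\}$, a full-support reference policy $\pi_{\rm ref}$, and parameters $\tau,\rho>0$. A kernel $p$ specifies probabilities with $P_p(i\succ j)+P_p(j\succ i)=1$, so $P_p(i\succ i)=1/2$. We extend $P_p$ bilinearly to policies. The nominal kernel $p^\star$ has entries $P^\star_{ij}\in(0,1)$. We write $\mathrm{kl}$ for the Bernoulli KL divergence. For $q\in\mathbb R^m$, the Gibbs policy $G(q)$ is proportional to $\pi_{{\rm ref},i}\,e^{q_i/\tau}$.

**The robust game.** The ambiguity set and payoff of [1] are
$$\mathcal P=\Big\{p:\sum_{i<j}\mathrm{kl}\big(P_p(i\succ j)\,\|\,P^\star_{ij}\big)\le\rho\Big\},$$
$$J(\pi,\nu;p)=P_p(\pi\succ\nu)-\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\tau\,\mathrm{KL}(\nu\|\pi_{\rm ref}).$$
An *adversary* is a pair $(\nu,p)$ with $p\in\mathcal P$. Set
$$g_H(\pi)=\min_{\nu,\ p\in\mathcal P}J(\pi,\nu;p),\qquad V=\max_\pi g_H(\pi).$$
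The function $g_H$ is concave. The *error* of $\pi$ is $V-g_H(\pi)$.

**Loss form.** We often use the loss $\ell(\pi)=1-g_H(\pi)$. By the Gibbs identity (Lemma 1),
$$\ell(\pi)=\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\Psi(\pi),$$
where
$$\Psi(\pi)=\max_{\nu,\ p\in\mathcal P}\big\{P_p(\nu\succ\pi)-\tau\,\mathrm{KL}(\nu\|\pi_{\rm ref})\big\}=\tau\log\max_{p\in\mathcal P}Z(\pi,p),\tag{1}$$
$$Z(\pi,p)=\sum_j\pi_{{\rm ref},j}\,e^{P_p(j\succ\pi)/\tau}.$$

## 3 Collapse of the Four-Player Proxy Game

The proxy of [1] has payoff
$$F(\pi,\gamma,\nu,p)=J(\pi,\nu;p)+\gamma\Big(\sum_{i<j}\mathrm{kl}\big(P_p(i\succ j)\|P^\star_{ij}\big)-\rho\Big).$$
It is maximized over $\pi\ge\epsilon\pi_{\rm ref}$ and $\gamma\in[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$. It is minimized over $\nu\ge\beta\pi_{\rm ref}$ and $p$ in a box containing $p^\star$. Let $\mathrm{Gap}$ denote its duality gap, and let $\pi_0$ be the NLHF policy of $p^\star$.

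**Theorem 1 (The proxy returns the nominal policy).** *If $\epsilon,\beta\le e^{-1/\tau}$, every feasible point satisfies*
$$\tau\,\mathrm{KL}(\pi\|\pi_0)\le\mathrm{Gap}(\pi,\gamma,\nu,p).$$
*Moreover, $V-g_H(\pi_0)\le\min\{\rho/(8\tau),\sqrt{\rho/2}\}$.*

The condition on $\beta$ is assumed in [1], where $\epsilon$ is an arbitrarily small floor. Algorithm 1 of [1] drives the gap to zero, so its output converges to $\pi_0$. The second claim explains why this is consistent with their guarantee: the nominal policy already meets it. The theorem does not concern their experiments, which use other procedures.

## 4 Algorithm Design and Convergence Analysis

By (1), the kernel player wants to raise many terms of $Z$ at once. The responses compete for the budget, and raising $P(j\succ i)$ lowers $P(i\succ j)$. Our construction, given in Appendix B.1, loses a factor $2$ to the first obstacle and a factor
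$$M=\min\big\{1+1/\tau,\ \ 120(1+\sqrt\rho)\log(e+\rho)\big\}$$
to the second.

**Theorem 2 (A nearly worst-case kernel).** *For every full-support $\pi$, the procedure of Appendix B.1 returns $\hat p\in\mathcal P$ with*
$$Z(\pi,\hat p)\ge\frac1{2M}\max_{p\in\mathcal P}Z(\pi,p).$$

The leader responds to a weighted average of all adversaries found so far.

> **Algorithm 1: Robust alignment against a growing pool**
>
> Set $\bar q_0=0$. For $t=1,\dots,K$:
> 1. Set $\pi_t=G(\bar q_{t-1})$.
> 2. Compute the kernel $p_t$ of Theorem 2 at $\pi_t$, and set $\nu_t=G\big(P_{p_t}(\cdot\succ\pi_t)\big)$.
> 3. Set $q_t=P_{p_t}(\cdot\succ\nu_t)$ and $\bar q_t=\frac{t-1}{t+1}\bar q_{t-1}+\frac2{t+1}q_t$.
>
> Return the averages $\bar\pi$ of $\pi_t$ and $\hat v$ of $J(\pi_t,\nu_t;p_t)$, with weights proportional to $t$.

**Theorem 3 (Convergence and certificate).** *For every instance and every $K\ge1$,*
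$$\hat v-\tau\log(2M)\le g_H(\bar\pi)\le V\le\hat v+\frac2{\tau(K+1)}.$$
*In particular,*
$$V-g_H(\bar\pi)\le\tau\log(2M)+\frac2{\tau(K+1)}.\tag{2}$$
*If each $p_t$ maximizes $Z(\pi_t,\cdot)$ exactly, the term $\tau\log(2M)$ disappears.*

Put $D=\min\{\sqrt\rho,1/\tau\}$. Then $\log(2M)=(1+o(1))\log D$ as $D\to\infty$, and $\log(2M)=O(1)$ for bounded $\rho$. No curvature, truncation or exactness assumption is needed.

**Cost.** One iteration takes $O(m^3)$ operations, up to a factor for scalar bisection. For rational inputs and $\tau\le1$, the choice $K=\lceil2/\tau^2\rceil$ gives error at most $\tau\log(2M)+2\tau$, including numerical error. The running time is polynomial in the input length and $1/\tau$.

**Remark 1.** The bound with $M=1+1/\tau$ uses only that the budget is a sum of nonnegative convex per-pair costs vanishing at $p^\star$. It therefore also covers count-weighted confidence sets, other $f$-divergences, and per-pair intervals.

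## 5 Matching Lower Bounds

We first show that the leading constant of the floor in (2) is optimal, whichever of $\sqrt\rho$ and $1/\tau$ is smaller.

**Theorem 4 (Sharp polynomial-time threshold).** *Fix $\eta\in(0,1)$ and rationals $u,v\ge1$ with $\min\{u,v\}=1$. Consider instances with uniform $\pi_{\rm ref}$, $\tau=1/\lceil D^u\rceil$ and $\rho=\lceil D^v\rceil^2$, where $D$ is a sufficiently large integer. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input length and $1/\tau$ always returns a policy with error at most*
$$(1-\eta)\,\tau\log\min\{\sqrt\rho,1/\tau\}.$$

The hardness applies to finding a policy, even when no estimate of its value is required. Some nominal probabilities in the reduction are exponentially close to $0$ or $1$, and all have polynomial bit length.

For the second term of (2), we describe the policies that training against a pool can produce.

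**Definition 1.** A policy is *generated by* the adversaries $(\nu_k,p_k)_{k\le K}$ if it lies in the convex hull of the policies
$$\pi_\lambda=G\Big(\sum_k\lambda_kP_{p_k}(\cdot\succ\nu_k)\Big),\qquad\lambda\ge0,\quad\sum_k\lambda_k\le1.$$

This class contains the leader's optimal response to any weighted ensemble from the pool. It contains all iterates of entropic mirror ascent against the pool, started at $\pi_{\rm ref}$ with steps at most $1/\tau$, and all their averages. It also contains the output of Algorithm 1. In the nominal game, the single adversary $(\pi_0,p^\star)$ generates the exact solution.

**Theorem 5 (Number of adversaries).** *There is an absolute constant $c>0$ with the following property. Let $\varrho=\min\{1,\sqrt\rho\}$, and suppose $\tau\log(2K(1+\rho))\le c\varrho$. Then there is an instance with parameters $\tau,\rho$ on which every policy generated by any $K$ adversaries has error at least*
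$$c\,\min\Big\{\varrho,\ \frac{\varrho^2}{\tau K}\Big\}.$$

Suppose $\rho\ge1$, and that $\varepsilon$ and $\tau\log\frac{1+\rho}{\tau\varepsilon}$ are below a small absolute constant. For small $\tau$, Theorems 3 and 5 then show that $\Theta(1/(\tau\varepsilon))$ adversaries are necessary and sufficient for error $\varepsilon$.

For $\rho\le1$ and $\tau\ll\sqrt\rho$, pools of size $\sqrt\rho/\tau$ still have worst-case error $\Omega(\sqrt\rho)$. By Theorem 1, this is within a constant factor of ignoring the uncertainty.

## 6 Conclusion

The hard-constrained robust objective can be optimized in polynomial time up to an error that vanishes with the temperature and does not depend on the number of responses. We determined the leading constant of this error when $\rho$ grows polynomially in $1/\tau$, and the order of the number of adversaries required. For bounded $\rho$, we do not claim that the floor $O(\tau)$ is optimal. The dependence of Theorem 5 on $\rho$ as $\rho\to0$ is also not matched by our upper bound.

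# Appendix

## A Related Work

**Robust preference games.** The objective is due to Ahmed et al. [1]. They motivate their proxy by the general hardness of concave minimization, but give no reduction for this game. Khalaf et al. [4] treat the unregularized objective, where a pure competitor is always optimal. Horwitz et al. [5] approach robustness through risk-sensitive games.

**Robust log-sum-exp.** Problem (1) is of the type arising in robust geometric programming, where piecewise-linear approximations are used [6]. Keeping only the largest term of $Z$ gives the elementary error $\tau\log m$. Theorem 2 removes the dependence on $m$.

**Algorithmic techniques.** The outer loop is the standard pairing of a no-regret learner with a best response [8], with linear weights as in [9]. The ordering step is inspired by the Caro–Wei bound and greedy rules for weighted independent sets [7].

**Lower-bound techniques.** Theorem 4 starts from the coloring gap of [10, 11]. Its list-pruning step comes from work on membership-comparable sets [12, 13]. Random sign matrices are the classical source of lower bounds for sparse strategies [14, 15]. Theorem 5 needs an additional construction, because it bounds the leader's error even when the pool is not a good strategy for the adversary.

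## B Main Results

### B.1 The Kernel Subroutine

**Relaxation.** For $i\ne j$ and $x\in[0,1-P^\star_{ji}]$, put $c_{ji}(x)=\mathrm{kl}(P^\star_{ji}+x\,\|\,P^\star_{ji})$. With $x_{jj}=0$, define
$$f_j(b)=\max\Big\{\pi_{{\rm ref},j}\exp\Big(\frac1\tau\sum_i\pi_i(P^\star_{ji}+x_{ji})\Big):\ \sum_{i\ne j}c_{ji}(x_{ji})\le b\Big\}.$$
The maximizer satisfies $\operatorname{logit}(P^\star_{ji}+x_{ji})=\operatorname{logit}P^\star_{ji}+s\pi_i$ for one scalar $s\in[0,\infty]$, found by bisection. By dynamic programming, compute
$$W=\max\Big\{\sum_jf_j(b_j):\ b_j\in\tfrac{\rho}{2m}\mathbb Z_{\ge0},\ \sum_jb_j\le\rho\Big\}.$$
Let $(x_{ji})$ be the resulting increments, and put $a_j=f_j(b_j)$, so that $\sum_ja_j=W$.

**Rounding.** To *award* the pair $\{i,j\}$ to $j$ means to set $P(j\succ i)=P^\star_{ji}+x_{ji}$. Every way of awarding the pairs gives a kernel in $\mathcal P$.

In each pair, designate as *underdog* an endpoint $j$ with $P^\star_{ji}\le1/2$, and call the other endpoint the *favorite*. Put
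$$L=2\log(e+\rho),\qquad z_{ij}=\max\{x_{ij},x_{ji}\}.$$
A pair is *large* if $z_{ij}>1/(4L)$, and *small* otherwise. Greedily color the graph of large pairs. Return the kernel with the largest $Z$ among the following candidates.

- **Order.** Sort the responses by decreasing $a_j/\pi_j$, and award each pair to its earlier endpoint.
- **Single response.** For each $j$, use the maximizer of $f_j(\rho)$ on pairs containing $j$, and $p^\star$ elsewhere.
- **Color class.** For each class, award every large pair meeting it to the endpoint in that class. Award all other pairs to their favorites.

**Precision.** The rounding analysis applies to any feasible increments. Multiplying increments by $1-\xi$ creates relative budget slack $\xi$, by convexity, and changes $\tau\log Z$ by at most $\xi$. All probabilities in Algorithm 1 are at least $e^{-1/\tau}\min_i\pi_{{\rm ref},i}$. Polynomially many bits therefore suffice to keep the kernels feasible and the additional error below $\tau$.

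### B.2 Proof of Theorem 1

Let $\pi_p$ be the NLHF policy of $p$. By Lemma 1, both $\pi_p$ and $\pi_0$ satisfy the floor constraints. The same lemma gives
$$\max_{\pi',\gamma'}F(\pi',\gamma',\nu,p)\ge F(\pi_p,\gamma_{\min},\nu,p)\ge\tfrac12-\rho\gamma_{\min},$$
$$\min_{\nu',p'}F(\pi,\gamma,\nu',p')\le F(\pi,\gamma,\pi_0,p^\star)\le\tfrac12-\tau\,\mathrm{KL}(\pi\|\pi_0)-\rho\gamma_{\min}.$$
Subtracting proves the first claim.

For the second, fix an adversary $(\nu,p)$. Put $k=\mathrm{KL}(\nu\|\pi_0)$ and $w_{ij}=\pi_{0,i}\nu_j-\pi_{0,j}\nu_i$ for $i<j$. Lagrange's identity gives $\|w\|_2\le1$. Since $w$ is unchanged when $\nu$ is replaced by $\nu-\pi_0$, it also gives
$$\|w\|_2^2\le\|\nu-\pi_0\|_2^2\le\tfrac12\|\nu-\pi_0\|_1^2\le k.$$
Pinsker's inequality gives $\sum_{i<j}(P_p(i\succ j)-P^\star_{ij})^2\le\rho/2$. Hence
$$J(\pi_0,\nu;p)\ge\tfrac12+\tau k-\sqrt{\tfrac\rho2\min\{k,1\}}\ge\tfrac12-\min\Big\{\frac\rho{8\tau},\sqrt{\frac\rho2}\Big\}.$$
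Finally, $V\le1/2$, because the follower can copy the leader. ∎

### B.3 Proof of Theorem 2

Write $\hat Z=Z(\pi,\hat p)$.

**Step 1: the relaxation loses a factor of at most 2.** Given $p\in\mathcal P$, use the increments $(P_p(j\succ i)-P^\star_{ji})_+$, and let $b_j$ be their cost in row $j$. Each pair is charged once. Thus $\sum_jb_j\le\rho$ and $Z(\pi,p)\le\sum_jf_j(b_j)$.

Round every $b_j$ up to the grid. Each rounded budget is at most $\rho$, and their sum is at most $3\rho/2$. Starting from singletons, merge groups whenever their combined budget is at most $\rho$. At most two groups remain, since three groups with pairwise sums above $\rho$ have total above $3\rho/2$. Each group gives a feasible allocation, so $Z(\pi,p)\le2W$.

**Step 2: the ordering bound.** Let $s_j$ be the $\pi$-mass of the responses preceding $j$. In the order kernel, $j$ keeps its relaxed win probability against later responses, and loses at most $1$ against each earlier one. Its term in $Z$ is therefore at least $a_je^{-s_j/\tau}$.

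Define $h(s)=a_j/\pi_j$ on $[s_j,s_j+\pi_j)$. Both $h$ and $e^{-s/\tau}$ are nonincreasing, so Chebyshev's integral inequality gives
$$\hat Z\ge\int_0^1h(s)e^{-s/\tau}\,ds\ge W\tau(1-e^{-1/\tau})\ge\frac{W}{1+1/\tau}.$$

**Step 3: the radius bound.** Put $\omega_{ij}=c_{ij}(x_{ij})+c_{ji}(x_{ji})$ and $B_j=\sum_{i\ne j}\omega_{ij}$. Then
$$\sum_{i<j}\omega_{ij}\le\rho,\qquad\sum_jB_j\le2\rho,\qquad\omega_{ij}\ge2z_{ij}^2.$$
So there are at most $8\rho L^2$ large pairs. A greedy coloring has an edge between every two colors, and thus uses $k\le1+4L\sqrt\rho$ colors.

Let $w_j=\sum_i\pi_iz_{ij}$, summed over the small pairs in which $j$ is the underdog. We divide the responses into three groups.

*(a) $w_j\le\tau$.* In the kernel of its color class, $j$ loses at most $2w_j$ in win probability. Its term is at least $e^{-2}a_j$. This group contributes at most $e^2k\hat Z$ to $W$.

*(b) $w_j>\tau$ and $B_j>\rho/(2L^2)$.* There are at most $4L^2$ such responses. Each has $a_j\le f_j(\rho)\le\hat Z$.

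*(c) $w_j>\tau$ and $B_j\le\rho/(2L^2)$.* Here $B_j>0$. Put $\rho_0=\min\{\rho,1\}$ and
$$\Lambda_j=\max\big\{L,\sqrt{\rho_0/(8B_j)}\big\}.$$
Every small pair at $j$ has $z_{ij}\le\min\{1/(4L),\sqrt{B_j/2}\}$, so $\Lambda_jz_{ij}\le1/4$. On the pairs defining $w_j$, replace $x_{ji}$ by $\Lambda_jz_{ij}$. By Lemma 2, row $j$ now costs at most $2\Lambda_j^2B_j\le\rho$. Its win probability increases by at least $(\Lambda_j-1)w_j$. Hence
$$\hat Z\ge f_j(\rho)\ge a_je^{\Lambda_j-1}.$$
Using $\Lambda_j\ge L$ and $\Lambda^2e^{-\Lambda/2}\le16/e^2$, we obtain
$$a_j\le\hat Z\,e^{1-L/2}\,\frac{16}{e^2}\,\frac{8B_j}{\rho_0}.$$
This group contributes at most $\frac{256}{e}\frac{\rho}{\rho_0(e+\rho)}\hat Z\le95\hat Z$.

Since $2\le L\le2(1+\sqrt\rho)$, adding the three contributions gives
$$W\le\big(103+30L\sqrt\rho+4L^2\big)\hat Z\le60L(1+\sqrt\rho)\hat Z.$$
Together with Step 2, this shows $W\le M\hat Z$. Step 1 completes the proof. ∎

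### B.4 Proof of Theorem 3

Put $J_t(\pi)=J(\pi,\nu_t;p_t)$ and $A_t=t(t+1)/2$. Let $\Phi_t=\max_\pi\sum_{s\le t}sJ_s(\pi)$, with $\Phi_0=0$. Since $\pi_t=G(\bar q_{t-1})$, Lemma 1 gives
$$\sum_{s<t}sJ_s(\pi)=\Phi_{t-1}-\tau A_{t-1}\mathrm{KL}(\pi\|\pi_t),$$
$$J_t(\pi)=J_t(\pi_t)+\langle\pi-\pi_t,\,q_t-\bar q_{t-1}\rangle-\tau\,\mathrm{KL}(\pi\|\pi_t).$$
We have $\|q_t-\bar q_{t-1}\|_\infty\le1$. Pinsker's inequality therefore yields
$$\Phi_t-\Phi_{t-1}-tJ_t(\pi_t)\le\max_{y\ge0}\Big\{ty-\frac{\tau A_t}2y^2\Big\}\le\frac1\tau.$$
Also $g_H\le J_t$ for every $t$. Summing gives
$$V\le\frac{\Phi_K}{A_K}\le\hat v+\frac2{\tau(K+1)}.$$

By (1) and Theorem 2, $J_t(\pi_t)\le g_H(\pi_t)+\tau\log(2M)$. For exact kernels, $J_t(\pi_t)=g_H(\pi_t)$. Averaging and using concavity of $g_H$ proves the remaining inequality. ∎

### B.5 Proof of Theorem 4

Suppose such an algorithm exists. Set $\xi=\eta/8$ and $T=\lceil4/\eta\rceil$. Given $T$ Boolean formulas, we show how to discard one without ever discarding the only satisfiable one.

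**Step 1: the instance.** By Lemma 3, convert the formulas to graphs on $n$ vertices each, with $n$ large. Satisfiable formulas give chromatic number at most $n^\xi$. The others give independence number at most $n^\xi$. Take the disjoint union, with $N=nT$ ordered vertices, and call the $T$ parts *blocks*.

The responses are the pairs $(j,a)$ with $j\in[N]$ and $a\in\mathbb Z_3$, so $m=3N$. For each $j<i$ and each $a$, declare the following pairs *fixed*, with the indicated winners:

- $(j,a+1)$ beats $(i,a)$.
- $(i,a+s)$ beats $(j,a)$, where $s=1$ if $ij$ is an edge and $s=0$ otherwise.

These declarations are consistent because $s+1\not\equiv0\pmod3$. All other pairs are *open*. Let $B(y)$ be the set of responses declared to beat $y$. We use two properties:

1. The three sets $B((j,a))$, $a\in\mathbb Z_3$, partition the responses of the other vertices. Each contains one response per vertex.
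2. The pair $\{(j,a),(i,a)\}$ is open exactly when $ij$ is an edge.

Take $D=12N\lceil\log n\rceil$, with $\tau,\rho$ as in the theorem. Then $\rho\ge m^2$ and $\tau\log n\le1/(12N)$. Give open pairs nominal probability $1/2$. Give the loser of a fixed pair nominal probability $2^{-b}$, where $b=\lceil2(\rho+1)/\tau\rceil$. The instance has polynomial size.

Every kernel that makes the fixed winners certain belongs to $\mathcal P$, since each pair costs at most $\log2$. Conversely, $\mathrm{kl}(x\|2^{-b})\ge(xb-1)\log2$. So under every $p\in\mathcal P$, a fixed loser wins with probability at most $\tau$.

For a policy $\pi$, let $\pi_j$ be its total mass on vertex $j$, and define
$$U_y=1-\tfrac12\pi(y)-\pi(B(y)).$$
Property 1 gives
$$\frac13\sum_aU_{(j,a)}=\frac23+\frac{\pi_j}6.\tag{3}$$
Put $\ell_0=\frac23+\frac1{6N}-\tau\log m$. In Steps 2 and 3, assume that exactly one formula is satisfiable.

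**Step 2: the satisfiable block cannot be heavy.** Suppose $\pi$ gives this block mass at least $1/T$. Color the block with at most $n^\xi$ colors. Choose a class $I$ with probability $|I|/n$, and choose $a$ uniformly.

By property 2, no pair inside $I\times\{a\}$ is open. There is therefore a feasible kernel under which the fixed winners are certain and these responses win all their open pairs. Each $y\in I\times\{a\}$ then wins against $\pi$ with probability $U_y$.

Let $\nu$ be uniform on this set. By (3), its expected win probability is at least $\frac23+\frac1{6N}$. The entropy of the chosen color is at most $\xi\log n$, so $\mathbb E\log|I|\ge(1-\xi)\log n$. Thus (1) gives
$$\ell(\pi)\ge\ell_0+(1-\xi)\tau\log n.\tag{4}$$

**Step 3: a better policy exists.** Let $h_j=\log n$ on the satisfiable block and $h_j=0$ elsewhere. Its average is $\bar h=(\log n)/T$. Give vertex $j$ mass
$$\pi_j=\frac1N-6\tau(h_j-\bar h)\in\Big[\frac1{2N},\frac3{2N}\Big],$$
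split equally among its three responses. Then $\mathrm{KL}(\pi\|\pi_{\rm ref})\le\log2$ and
$$U_{(j,a)}=\tfrac23+\tfrac1{6N}-\tau(h_j-\bar h).$$

Fix $p\in\mathcal P$. Every response $y$ satisfies $P_p(y\succ\pi)\le U_y+\tau$. Define
$$I_a=\{j:\ P_p((j,a)\succ(i,a))>1/2\text{ for every neighbor }i\text{ of }j\}.$$
Antisymmetry makes $I_a$ independent. If $j\notin I_a$, an open pair lowers the upper bound for $(j,a)$ by at least $\frac12\cdot\frac1{6N}\ge\tau\log n$. Summing over the three values of $a$ and over the blocks,
$$Z(\pi,p)\le e^{\ell_0/\tau+1+\bar h}\cdot3\big[1+(T-1)(n^\xi+1)\big].$$
Consequently,
$$\min_\pi\ell(\pi)\le\ell_0+(\xi+1/T)\tau\log n+\tau\log(12eT).\tag{5}$$

The right sides of (4) and (5) differ by at least $(1-\eta/2)\tau\log n-\tau\log(12eT)$. For large $n$, this exceeds $(1-\eta)\tau\log D$. The algorithm's output therefore gives the satisfiable block mass less than $1/T$.

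**Step 4: deciding satisfiability.** Given any $T$ formulas, run the algorithm and discard the formula of a heaviest block. If exactly one formula is satisfiable, it survives. If at least two are satisfiable, one of them survives regardless of the output.

Now start from a single formula and assign its variables one at a time. At each stage, replace every formula in the list by its two restrictions. Then discard as above until fewer than $T$ remain. This preserves the existence of a satisfiable member and uses polynomially many calls. Evaluating the final list decides SAT. ∎

### B.6 Proof of Theorem 5

The instance has four classes of responses: incumbents $A$, rivals $R$, safe responses $C$, and decoys $E$. A good policy must move mass from $A$ to $C$ and spread it almost uniformly there. Only concentrated adversaries induce this move. A small pool of them either biases the policy within $C$ or sends it to $E$.

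**Step 1: the instance.** Let $|A|$ be the smallest odd integer at least $\rho$, and put $r=\sqrt{\rho/|A|}\in[\varrho/\sqrt3,\varrho]$. Set
$$\kappa=\tfrac1{100},\qquad a=\kappa r,\qquad\theta=5\kappa r,\qquad\theta'=\kappa^2r/2,\qquad n=\lceil e^{\theta'/(2\tau)}\rceil.$$
Take $|R|=n$ and $|C|=|E|=N$. We let $N\to\infty$ with $\tau,\rho,K$ fixed. All $o(1)$ terms are uniform over policies and pools. We write $u_X$ for the uniform distribution on a class $X$.

With $S$ from Lemma 4, define the nominal kernel as follows.

- Within $A$, use a regular tournament whose winners have probability $1-1/N$.
- Between $A$ and the other classes, use $1/2$.
- For $i,j\notin A$, use $P^\star_{ij}=\frac12+a\,(1+\mathbf 1_{i\in E}+\mathbf 1_{j\in E})\,S_{ij}$.

The reference policy is uniform within each class. The masses of $A,C,R,E$ are proportional to
$$1,\qquad e^{-\theta/\tau},\qquad e^{-(\theta+\theta')/\tau},\qquad e^{-(\theta+\theta')/\tau}.$$
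For $p\in\mathcal P$, Pinsker's inequality shows that $\Delta=P_p-P^\star$ has Frobenius norm at most $\sqrt\rho$. Its entries within $A$ are $o(1)$, because $\mathrm{kl}(x\|1/N)\ge x\log N-\log2$.

For small $c$, the hypothesis makes $r/\tau$ as large as any prescribed constant, and gives $n\ge K(1+\rho)e^{\kappa^2r/(8\tau)}$. We may therefore assume
$$\sqrt{\rho/n}\le\theta'/4,\qquad\tau\log(16n)\le\theta',\qquad e^{-\kappa r/\tau}<1/16.\tag{6}$$
Likewise, the quantity
$$\zeta:=2\tau e^{-\theta'/(2\tau)}+\frac{4a^2}{\tau n}\le\frac{r^2}{\tau n}$$
is an arbitrarily small fraction of $\min\{r,r^2/(\tau K)\}$.

**Step 2: good policies limit their mass on $A$.** Let $\pi$ be any policy, with error $\varepsilon$. Put $\mu=P^\star(u_R\succ\pi)-1/2$, so that $|\mu|\le2a$.

Choose $j\in R$ uniformly, let the follower play $j$, and raise $P(j\succ h)$ by $r/2$ for every $h\in A$. This costs at most $|A|r^2=\rho$. Hence
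$$\ell(\pi)\ge\tfrac12+\tfrac r2\pi(A)-2a-\theta-\theta'-\tau\log(4n).$$
Every adversary wins against $u_C$ with probability $1/2+o(1)$, by Lemma 4(a) and the Frobenius bound. So $\ell(u_C)\le\frac12+\theta+\tau\log4+o(1)$. By (6),
$$\varepsilon\ge\tfrac r2\pi(A)-\tfrac r8-o(1).\tag{7}$$

**Step 3: good policies are otherwise close to $u_C$.** For $X\in\{C,E\}$, let $\sigma_X$ be $\pi$ conditioned on $X$, and put $k_X=\mathrm{KL}(\sigma_X\|u_X)$. Take $\sigma_X=u_X$ if $\pi(X)=0$. Write $k=\pi(C)k_C+\pi(E)k_E$.

Let $\pi'$ agree with $\pi$ on $A$ and spread the remaining mass uniformly on $C$. Apply the chain rule for KL. Then apply the Gibbs identity to the three class masses outside $A$, using half of the extra cost $\theta'$. This gives
$$\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})-\tau\,\mathrm{KL}(\pi'\|\pi_{\rm ref})\ge\tfrac{\theta'}2\pi(R\cup E)+\tau k-\tau\log\big(1+2e^{-\theta'/(2\tau)}\big).\tag{8}$$

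Next take an adversary $(\nu,p)$ attaining $\Psi(\pi')$. Its win probability against $\pi'$ is
$$\sum_{h\in A}\pi_hP_p(\nu\succ h)+\tfrac12(1-\pi(A))+o(1).$$
Reset all pairs disjoint from $A$ to their nominal values. Then relabel $\nu$ and the rows $(\Delta_{jh})_{h\in A}$ together, by uniformly random permutations within $R$, $C$ and $E$. This preserves feasibility, the follower's KL term, and the displayed sum over $A$.

Now play this random adversary against $\pi$. Against the part of $\pi$ outside $A$, its expected nominal margin is $\nu(R)\mu+o(1)$, by Lemma 4(a). For $h\in A$, the expected perturbation $\Delta_{hi}$ has absolute value at most $\sqrt{\rho/n}$ for $i\in R$, and at most $\sqrt{\rho/N}$ for $i\in C\cup E$. Therefore
$$\Psi(\pi)\ge\Psi(\pi')-|\mu|-\pi(R)\sqrt{\rho/n}-o(1).\tag{9}$$
By Lemma 4(c) with $H=R$ and the AM–GM inequality,
$$|\mu|\le\sum_{X\in\{C,E\}}\pi(X)\,2a\sqrt{2k_X/n}+o(1)\le\frac{\tau k}2+\frac{4a^2}{\tau n}+o(1).$$
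Since $\varepsilon\ge\ell(\pi)-\ell(\pi')$, equations (6), (8) and (9) give
$$\varepsilon+\zeta\ge\tfrac{\theta'}4\pi(R\cup E)+\tfrac\tau2\pi(C)k_C-o(1).\tag{10}$$

**Step 4: responses to a pool.** Fix adversaries $(\nu_s,p_s)_{s\le K}$, with perturbations $\Delta^s$. Define
$$H=\{j\notin A:\ \max_s\nu_s(j)\ge\kappa^2\},$$
so that $|H|\le K/\kappa^2$. The restriction of $\nu_s$ to the complement of $A$ has Euclidean norm at most $\nu_s(H)+\kappa$.

Fix $\lambda$ and put $\bar\nu=\sum_s\lambda_s\nu_s$. For $j\notin A$, set
$$x_j=a\bar\nu_j/\tau,\qquad z_j=(1+\mathbf 1_{j\in E})\,x_j.$$
The vector $\sum_s\lambda_s\Delta^s\nu_s$ has Euclidean norm at most $\sqrt\rho$. It therefore changes exponential averages over $C$ and $E$ by $o(1)$. After removing a common factor, Lemma 4(b) gives the following class weights for $\pi_\lambda$:
$$w_C=(1+o(1))\,e^{-\theta/\tau}\prod_j\cosh z_j,\qquad w_E=(1+o(1))\,e^{-(\theta+\theta')/\tau}\prod_j\cosh(z_j+x_j).$$
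For $A$, Jensen's inequality, regularity of the tournament, and $\sqrt\rho\,\|u_A\|_2=r$ give
$$w_A\ge(1-o(1))\exp\big(-r(\bar\nu(H)+\kappa)/\tau\big).$$
Let $\sigma_\lambda$ be $\pi_\lambda$ conditioned on $C$. With $b_H$ as in Lemma 4,
$$b_H(\sigma_\lambda)=\sum_{j\in H}\tanh z_j+o(1)\ge-o(1).\tag{11}$$

We claim that, for large $N$, at least one of the following holds:

1. $\pi_\lambda(C)\le1/16$.
2. $\pi_\lambda(C)\le(1+o(1))\,\pi_\lambda(E)$.
3. $b_H(\sigma_\lambda)\ge\theta'/\tau-o(1)$.

Suppose first that $\bar\nu(H)\le\kappa$. Since $\prod_j\cosh z_j\le e^{2a/\tau}$, we have $w_C/w_A\le(1+o(1))e^{-\kappa r/\tau}$. By (6), case 1 holds.

Otherwise $\sum_{j\in H}x_j>2\theta'/\tau$. Differentiation shows that $x\le\tanh x+\log\cosh x$ for $x\ge0$. So one of $\sum_H\log\cosh x_j$ and $\sum_H\tanh x_j$ is at least $\theta'/\tau$. The former gives case 2, because $\cosh(z+x)\ge\cosh z\cosh x$ for $z,x\ge0$. The latter gives case 3, by (11).

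**Step 5: mixtures.** Let $\pi$ be generated by the pool, and suppose $\varepsilon+\zeta\le\theta'/40$. For large $N$, (7) and (10) give $\pi(A)<1/2$ and $\pi(R\cup E)<1/8$. Thus $\pi(C)>3/8$.

Components in cases 1 and 2 contribute at most $1/16+1/8+o(1)$ to $\pi(C)$. Components in case 3 therefore contribute at least $1/8$. By (11) and linearity,
$$b_H(\sigma_C)\ge\frac{\theta'}{8\tau}-o(1).$$
Lemma 4(c) now gives $k_C\ge\kappa^2\theta'^2/(128\tau^2K)-o(1)$. Substituting in (10), we conclude that every generated policy satisfies
$$\varepsilon+\zeta\ge\min\Big\{\frac{\theta'}{40},\ \frac{\kappa^2\theta'^2}{700\,\tau K}\Big\}$$
once $N$ is large. The right side is at least an absolute constant times $\min\{r,r^2/(\tau K)\}$. For small $c$, $\zeta$ is at most half of it. ∎

## C Auxiliary Lemmas

**Lemma 1 (Standard Gibbs identities).** *For all $\pi$ and $q$,*
$$\langle\pi,q\rangle-\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})=\tau\log\sum_i\pi_{{\rm ref},i}e^{q_i/\tau}-\tau\,\mathrm{KL}(\pi\|G(q)).$$
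*Every kernel $p$ has an NLHF policy $\pi_p\ge e^{-1/\tau}\pi_{\rm ref}$, and*
$$J(\pi,\pi_p;p)=\tfrac12-\tau\,\mathrm{KL}(\pi\|\pi_p),\qquad J(\pi_p,\nu;p)=\tfrac12+\tau\,\mathrm{KL}(\nu\|\pi_p).$$

*Proof.* The first identity follows by substitution. Brouwer's theorem gives a policy with $\pi_p=G(P_p(\cdot\succ\pi_p))$. The floor holds because these payoffs lie in $[0,1]$. The last two identities follow from the first and from $J(\pi,\nu;p)+J(\nu,\pi;p)=1$. ∎

**Lemma 2 (Scaling in favor of the underdog).** *If $P^\star_{ji}\le1/2$, $\Lambda\ge1$ and $\Lambda z_{ij}\le1/4$, then $c_{ji}(\Lambda z_{ij})\le2\Lambda^2\omega_{ij}$.*

*Proof.* Write $p=P^\star_{ji}$, $z=z_{ij}$ and $v(x)=x(1-x)$. Taylor's formula gives
$$\mathrm{kl}(p+y\,\|\,p)=y^2\int_0^1\frac{1-s}{v(p+sy)}\,ds.$$
By the definition of $z$, we have $\omega_{ij}\ge\mathrm{kl}(p\pm z\,\|\,p)$ for one admissible sign. Since $p+s\Lambda z\le3/4$ and $p\le1/2$,
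$$v(p+s\Lambda z)\ge\tfrac34v(p+sz)\ge\tfrac34v(p-sz).$$
Comparing the integrals proves the claim with constant $4/3$. ∎

**Lemma 3 (Coloring gap with equal sizes).** *Fix $\xi>0$. In polynomial time, a list of formulas can be mapped to graphs with a common number $n$ of vertices, larger than any prescribed constant. Satisfiable formulas give chromatic number at most $n^\xi$, and unsatisfiable ones give independence number at most $n^\xi$.*

*Proof.* We use the gap theorem of Feige and Kilian [10], derandomized by Zuckerman [11]. For each $\delta>0$, it maps a formula in deterministic polynomial time to a graph on $n'\ge2$ vertices. The graph has chromatic number at most $(n')^\delta$ if the formula is satisfiable, and independence number at most $(n')^\delta$ otherwise.

Take $\delta=\xi/2$. Let $n_0$ bound all the sizes $n'$, and set $n=n_0^{\lceil1/\delta\rceil}$. Replace each graph by its largest lexicographic power with at most $n$ vertices. Independence number is multiplicative and chromatic number is submultiplicative under this product, so the relevant parameter is at most $n^\delta$.

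Now take $n_0\le n^\delta$ disjoint copies, and delete vertices until $n$ remain. This does not increase the chromatic number, and multiplies the independence number by at most $n^\delta$. ∎

**Lemma 4 (Nearly independent signs).** *Let $R,C,E$ be disjoint, with $|R|$ fixed and $|C|=|E|=N\to\infty$. There are skew-symmetric matrices $S$ on their union, zero on the diagonal and on $R\times R$ and $\pm1$ elsewhere, with the following properties. For $X\in\{C,E\}$ and every fixed $B$:*

*(a) Uniformly over columns $l$, $\mathbb E_{i\sim u_X}S_{il}=o(1)$.*

*(b) Uniformly over $l$ and $\|z\|_1\le B$,*
$$\mathbb E_{i\sim u_X}e^{(Sz)_i}=\prod_j\cosh z_j+o(1),\qquad\mathbb E_{i\sim u_X}S_{il}e^{(Sz)_i}=\tanh z_l\prod_j\cosh z_j+o(1).$$

*(c) Put $b_H(\sigma)=\sum_{j\in H}\mathbb E_{i\sim\sigma}S_{ij}$. Uniformly over distributions $\sigma$ on $X$ and column sets with $1\le|H|\le B$,*
$$\mathrm{KL}(\sigma\|u_X)\ge\frac{b_H(\sigma)^2}{2|H|}-o(1).$$

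*Proof.* Choose the signs of the pairs independently and uniformly. For a nonempty column set $I$, the products $\prod_{j\in I}S_{ij}$ with $i\in X\setminus I$ are independent uniform signs. By Hoeffding's inequality, their sum exceeds $N^{2/3}$ in absolute value with probability at most $2e^{-N^{1/3}/2}$. There are $e^{O(\log^2N)}$ sets of size at most $\log N$. So for large $N$, some $S$ makes all the corresponding averages at most $N^{-1/3}$ in absolute value. This proves (a).

For (b), expand the exponential. A monomial of fixed degree in the entries $S_{ij}$ has average $1-o(1)$ if every column occurs an even number of times, and $o(1)$ otherwise. These are the moments of independent signs. The coefficients of degree $d$ have total absolute value at most $B^d/d!$, so the convergence is uniform.

For (c), put $y=b_H(\sigma)/|H|\in[-1,1]$ and $z=y\mathbf 1_H$. The Gibbs identity and (b) give
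$$\mathrm{KL}(\sigma\|u_X)\ge y\,b_H(\sigma)-|H|\log\cosh y-o(1).$$
The claim follows from $\log\cosh y\le y^2/2$. ∎
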